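# ADAPTIVE POINTWISE OPTIMALITY OF BAYES FACTOR WAVELET ESTIMATORS: EXACT CONSTANTS FOR EXPONENTIAL AND EXACT RATES FOR POLYNOMIAL COEFFICIENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study adaptive estimation of a function at an interior point under $l^u$-risks ($1\le u<\infty$), over Besov balls defined by wavelet sequence norms, when the empirical wavelet coefficients have independent errors. For symmetric error densities that descend like $\exp(-|x/\sigma|^\beta)$, $\beta>0$, a Bayes factor estimator based on vertical blocks attains the exact adaptive constant simultaneously on all balls with $0<p,q\le\infty$ and $0<r-1/p<s$, where $s\le\infty$ is given. The price of adaptation is $(\log n)^{2/\beta}$ in place of $\log n$. For $p,q\ge1$, no adaptive term-by-term hard thresholding rule with non-random thresholds attains this constant. For densities of order $(1+|x|)^{-m-1}$, $m>u$, the price is a power of $n$, and we determine the exact rate. If the error density is the same at all levels, it need not be known. The upper bounds allow for discretisation. The lower bounds are proved in the sequence model and extend to sampled data for exponential descents with bounded Fisher information, which covers standard Gaussian regression.

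**Key words and phrases:** Adaptation, Bayes factor, Besov spaces, exact constants, heavy tails, pointwise risk, wavelets.

## 1. Introduction

A Bayes factor wavelet estimator keeps an empirical coefficient when the posterior odds favour the hypothesis that its mean is non-zero (Vidakovic (1998)). Its global risk was studied by Abramovich, Amato and Angelini (2004) and by Pensky and Sapatinas (2007). The latter authors, following Pensky (2006), allowed the coefficient errors to be independent with non-Gaussian densities. Pointwise squared risk was considered by Abramovich, Angelini and De Canditiis (2007) and by Bochkina and Sapatinas (2006).

At a single point, adaptation to unknown smoothness has a cost (Lepski (1990), Brown and Low (1996)). Write $\nu=r-1/p$. Cai (2003) showed that the adaptive $l^u$-risk over balls of $B^r_{p,q}$ in Gaussian white noise has order $(\log n/n)^{u\nu/(2\nu+1)}$. Bochkina and Sapatinas (2009), hereafter BS, obtained the same rate in Gaussian regression. Their Theorems 5 and 6 bound the risk of Bayes factor estimators by this rate for Gaussian and power-exponential errors, under conditions on the prior. They give no lower bound for non-Gaussian errors and no adaptive result for polynomial tails.

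Exact adaptive constants were found by Lepski and Spokoiny (1997) for Hölder classes, by Tsybakov (1998) for Sobolev classes, and by Klemelä and Tsybakov (2001) for general scales. In these papers the noise is Gaussian, and the estimators use kernels tailored to the scale at hand. Cai and Low (2005) treated general convex classes in Gaussian noise, up to constants. The influence of the error tails has been studied for global risks by Averkamp and Houdré (2003), and for sparse vectors by Comminges, Collier, Ndaoud and Tsybakov (2021) and Xie and Huang (2025). We know of no published result giving the adaptive pointwise rate or constant over Besov balls for non-Gaussian coefficient errors.

This paper strengthens the adaptive theorems of BS in four directions.

(a) For exponential descents of any order $\beta>0$, we find the exact adaptive constant and attain it with a Bayes factor estimator that does not depend on $r$, $p$, $q$ or the radius. The rate is faster than that of BS when $\beta>2$ and slower when $\beta<2$.

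(b) For $p,q\ge1$, we show that the term-by-term rules of Cai (2003) and BS cannot attain this constant.

(c) For polynomial descents with a finite moment of order $u$, we find the adaptive rate, including its logarithmic factor.

(d) When all levels share one error density, we attain both results without knowing that density or its type of descent.

The constants refer to the wavelet sequence norm. The lower bounds are proved without discretisation error, and also with it for exponential descents with bounded Fisher information. Like the analysis in BS, they concern errors that are independent in the wavelet domain. Non-Gaussian errors that are independent in the time domain pose a different problem, in which robust methods can recover the Gaussian rate (Brown, Cai and Zhou (2008), Chichignoud and Lederer (2014)). For that setting we prove an upper bound with the Gaussian constant, assuming an exponential moment.

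Several ingredients come from earlier work. The constant is a modulus of continuity in the sense of Donoho and Liu (1991), and the first lower bound uses the change of measure of Lepski (1990). Vertical blocks were used for global risks by Autin (2008) and Autin, Freyermuth and von Sachs (2011), and Bayesian block rules by Abramovich, Besbeas and Sapatinas (2002). Extrapolating a tail from a few order statistics is an idea familiar from Pickands (1975).

In Section 2 we describe the model and state the lower bounds. The estimators are constructed in Section 3, and their optimality is stated in Section 4. All proofs are in the Appendix.

## 2. Lower Bounds over Besov Spaces under Pointwise Risks

### 2.1. Wavelet regression model

Let $\{\psi_\lambda\}$ be the orthonormal basis of $L^2[0,1]$ of Cohen, Daubechies and Vial (1993), built from continuously differentiable Daubechies wavelets. Here $\lambda=(j,k)$ has level $|\lambda|=j\ge L-1$, and level $L-1$ consists of the scaling functions at the primary resolution $L$.

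There is an integer $N$ with the following properties. Each $\psi_\lambda$ of level $j\geq L$ vanishes outside an interval $S_\lambda$ made of at most $N$ dyadic intervals of length $2^{-j}$. At each level, every point lies in at most $N$ supports. Also $\|\psi_\lambda\|_\infty\le C2^{j/2}$ and $\|\psi_\lambda'\|_\infty\le C2^{3j/2}$. The same holds for the scaling functions $\phi_{jk}$.

For $0<p,q\le\infty$, $A>0$ and $\nu=r-1/p>0$, let
$$
B=B^r_{p,q}(A)=\Big\{f=\sum_\lambda\theta_\lambda\psi_\lambda:\ \Big(\sum_j\big(2^{j(\nu+1/2)}\|\theta_{j\cdot}\|_p\big)^q\Big)^{1/q}\le A\Big\},
$$
with the usual change for $q=\infty$. For sufficiently regular wavelets this is a ball of the usual Besov space. Fix $t_0\in(0,1)$ and $1\le u<\infty$, and put
$$
R_n^u(\tilde f,B,t_0)=\sup_{f\in B}\mathbb E_f|\tilde f(t_0)-f(t_0)|^u .
$$

Let $n=2^J$ and $\ell=\log n$. We observe
$$
d_\lambda=\theta_\lambda+b_\lambda+n^{-1/2}\varepsilon_\lambda,\qquad |\lambda|<J, \tag{2.1}
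$$
and write $X_\lambda=\sqrt n\,d_\lambda$. The errors are independent, with density $\varphi_j$ at level $j$. In the *sequence model*, $b_\lambda=0$. In the *sampled model*,
$$
b_\lambda=\langle f_n-f,\psi_\lambda\rangle,\qquad f_n=n^{-1/2}\sum_{i=1}^nf(i/n)\phi_{Ji},
$$
where the $\phi_{Ji}$ are numbered from left to right.

The second form comes from the regression model
$$
Y_i=f(i/n)+Z_i,\qquad i=1,\dots,n. \tag{2.2}
$$
Indeed, $d_\lambda=n^{-1/2}\sum_i\langle\psi_\lambda,\phi_{Ji}\rangle Y_i$ satisfies (2.1) with $\varepsilon_\lambda=\sum_i\langle\psi_\lambda,\phi_{Ji}\rangle Z_i$. The transform is orthogonal, so Gaussian regression is exactly the sampled model with Gaussian errors.

### 2.2. Assumptions

We consider two types of descent.

**(E)** The $\varphi_j$ are symmetric. There are $\beta>0$ and $0<\underline\sigma\le\sigma_j\le\bar\sigma<\infty$ such that, for every $\eta>0$ and some $C_\eta$,
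$$
\big|\log\varphi_j(x)+|x/\sigma_j|^\beta\big|\le\eta|x/\sigma_j|^\beta+C_\eta\quad\text{for all }j,x .
$$

**(P)** For some $m>u$ and $c,C>0$,
$$
c(1+|x|)^{-m-1}\le\varphi_j(x)\le C(1+|x|)^{-m-1}\quad\text{for all }j,x .
$$

Condition (E) covers all the power-exponential densities of BS, as well as logistic densities and finite scale mixtures of normals. Condition (P) covers Student's $t$ density with $m$ degrees of freedom. For lower bounds in the sampled model we also use the following condition.

**(F)** The functions $\sqrt{\varphi_j}$ are absolutely continuous, and their derivatives are bounded in $L^2(\mathbb R)$ uniformly in $j$.

Power-exponential densities satisfy (F) when $\beta>1/2$.

### 2.3. Lower bounds

We seek adaptation over $0<\nu<s$, where $0<s\le\infty$ is given. Put $\gamma=s/(2s+1)$, with $\gamma=1/2$ if $s=\infty$.

Suppose that, for each $\nu<s$, an estimator attains the rate $n^{-u\nu/(2\nu+1)}$ up to logarithmic factors on some ball. Every ball contains $f=0$, so
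$$
\mathbb E_0|\tilde f(t_0)|^u\le n^{-u\gamma+o(1)}. \tag{2.3}
$$
Under (E), this is all that we require of a competing estimator. Define
$$
\kappa=u\Big(\gamma-\frac{\nu}{2\nu+1}\Big),\qquad \delta_n=\Big(\frac{(\log n)^{2/\beta}}{n}\Big)^{\nu/(2\nu+1)},
$$
$$
\Omega_n=\sup\Big\{|f(t_0)|:\ f\in B,\ \sum_\lambda\Big|\frac{\sqrt n\,\theta_\lambda}{\sigma_{|\lambda|}}\Big|^\beta\le\kappa\log n\Big\}. \tag{2.4}
$$

**Theorem 1.** [exponential descents] *Assume* (E), *and in the sampled model assume also* (F). *If $\tilde f$ satisfies* (2.3), *then for every ball $B$ with $0<\nu<s$,*
$$
\liminf_{n\to\infty}\ \Omega_n^{-u}R_n^u(\tilde f,B,t_0)\ge1 .
$$
*Moreover, $\Omega_n\asymp\delta_n$.*

Under (P), put
$$
\Delta_n(\nu)=\big(n^{u\gamma-m/2}\log n\big)^{\chi(\nu)},\qquad \chi(\nu)=\frac{2\nu}{m+2\nu(m-u)} .
$$

**Theorem 2.** [polynomial descents] *Assume* (P) *in the sequence model. Fix $p,q,A$ and write $B_\nu=B_{p,q}^{\nu+1/p}(A)$. Suppose that $\mathbb E_0|\tilde f(t_0)|^u=O(n^{-u\gamma})$.*

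1. *For all $0<\nu_1<\nu_2<s$,*
$$
\liminf_{n\to\infty}\ \sup_{\nu_1\le\nu\le\nu_2}\Delta_n(\nu)^{-u}R_n^u(\tilde f,B_\nu,t_0)>0 .
$$
2. *For each $0<\nu<s$,*
$$
\liminf_{n\to\infty}\ n^{u\chi(\nu)(m/2-u\gamma)}R_n^u(\tilde f,B_\nu,t_0)>0 .
$$

**Remark 1.** For $\nu<s$, the power of $1/n$ in $\Delta_n(\nu)$ is
$$
\frac{\nu}{2\nu+1}\cdot\frac{m-2u\gamma}{m-2u\nu/(2\nu+1)}<\frac{\nu}{2\nu+1}.
$$
Thus an estimator that has the non-adaptive rate at one smoothness loses a power of $n$ at every lower smoothness.

## 3. Bayes Factor Estimators

### 3.1. Bayesian model

Let $h$ be the standard Cauchy density. For a set $V$ of indices, we test the hypothesis that the means of $X_\lambda$, $\lambda\in V$, all vanish. Under the alternative they are independent with density $h$. The Bayes factor in favour of the alternative is
$$
\zeta_V=\prod_{\lambda\in V}\zeta_{|\lambda|}(X_\lambda),\qquad \zeta_j(x)=\frac{(\varphi_j*h)(x)}{\varphi_j(x)} .
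$$
The prior odds are expressed through
$$
\Gamma_j=n^{u\gamma}(2^j/n)^{u/2}. \tag{3.1}
$$

Put $J_1=J-\lceil\sqrt J\,\rceil$. All our estimators have the form
$$
\hat f=\sum_{|\lambda|<J_1}k_\lambda d_\lambda\psi_\lambda,\qquad k_\lambda\in\{0,1\}, \tag{3.2}
$$
with $k_\lambda=1$ at level $L-1$. They depend on $u$ and $s$, but not on $r,p,q,A$ or $t_0$.

### 3.2. Known error densities

Under (E), choose integers $M\to\infty$ with $M=o(\log\log n)$, and put $K=2M$. For $L\le j\le J_1-K$ and a closed dyadic interval $I$ of length $2^{-j-K}$, define a *block of level $j$* by
$$
V(j,I)=\{\lambda:\ j\le|\lambda|<j+K,\ I\subset S_\lambda\}.
$$
A block has at most $NK$ members, and an index belongs to at most $NK2^K$ blocks.

Give the null hypothesis on a block $V$ of level $j$ the prior odds $\Gamma_j$. Call $V$ *significant* if the posterior odds favour the alternative, that is, if $\zeta_V>\Gamma_j$. The estimator $\hat f_{E}$ is (3.2) with $k_\lambda=1$, for $|\lambda|\ge L$, exactly when $\lambda$ belongs to a significant block.

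Under (P), single coefficients suffice. Put
$$
\tau_j=(\Gamma_j\log n)^{1/(m-u)} . \tag{3.3}
$$
Use prior odds $0$ if $\Gamma_j\le1$ and $\tau_j^{m-1}$ otherwise. The resulting estimator $\hat f_{P}$ keeps a coefficient of level $j$ when $\Gamma_j\le1$ or $\zeta_j(X_\lambda)>\tau_j^{m-1}$.

### 3.3. Unknown error density

When $\varphi_j\equiv\varphi$, we estimate the tail from the finest level. Let
$$
\bar F_n(x)=\frac2n\#\{k:|X_{J-1,k}|\ge x\},\qquad \xi_a=\sup\{x\ge0:\bar F_n(x)\ge n^{-a}\},
$$
$$
\hat\beta=\frac{\log2}{\log(\xi_{1/2}/\xi_{1/4})},\qquad \hat m=\frac{\ell}{2\log\xi_{1/2}} .
$$
The estimator $\hat f_*$ is defined as follows.

- If $\xi_{1/2}\le e^{\sqrt\ell}$, apply the block rule with every $\zeta_j$ replaced by $\hat\zeta$, where
$$
\log\hat\zeta(x)=\begin{cases}-\log\bar F_n(|x|),&|x|\le\xi_{1/2},\\ (\ell/2)\,|x/\xi_{1/2}|^{\hat\beta},&|x|>\xi_{1/2}.\end{cases}
$$
- Otherwise, keep a coefficient of level $j$ when $\Gamma_j\le1$ or $|X_\lambda|>(\Gamma_j\ell)^{1/(\hat m-u)}$.

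If $\hat\beta$ is undefined in the first case, or $\hat m\le u$ in the second, keep only level $L-1$.

## 4. Pointwise Optimality of Bayes Factor Estimators

Theorems 3, 4 and 5 hold in both the sequence model and the sampled model.

### 4.1. Exponential descents

**Theorem 3.** *Assume* (E). *For every ball $B$ with $0<p,q\le\infty$, $A>0$ and $0<\nu<s$,*
$$
\limsup_{n\to\infty}\ \Omega_n^{-u}R_n^u(\hat f_E,B,t_0)\le1 .
$$
*In particular, $\hat f_E$ satisfies* (2.3), *and under the assumptions of Theorem* 1,
$$
R_n^u(\hat f_E,B,t_0)=(1+o(1))\,\Omega_n^u .
$$

**Remark 2.** For $\beta=2$, Theorems 1 and 3 turn the rates in Theorems 2 and 5 of BS into exact asymptotics. With $N(0,\sigma^2)$ errors, the constraint in (2.4) reads $\|f\|_2^2\le2\kappa\sigma^2\log n/n$.

For $\beta>2$, the risk is of smaller order than the bound in Theorem 6 of BS.

For $\beta<2$, that bound cannot hold over the whole scale for any estimator, under the assumptions of Theorem 1. There is no contradiction, because Condition 2 of their theorem cannot then be met. At $j=J-1$ it requires a quantity of order at least $n^{u/2}$ to be smaller than a multiple of $\exp\{C(\log n)^{\beta/2}\}$.

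The next result shows that term-by-term hard thresholding falls short of the constant. It applies to the estimator of Cai (2003) and to the adaptive Bayes factor estimators of BS.

**Proposition 1.** *Under the assumptions of Theorem* 1, *let*
$$
\tilde f=\sum_{|\lambda|<J}d_\lambda\,\mathbb I(|X_\lambda|>T_\lambda)\,\psi_\lambda
$$
*satisfy* (2.3), *where the $T_\lambda\in[0,\infty]$ are non-random and may depend on $n$. Then for every ball with $1\le p,q\le\infty$ and $0<\nu<s$,*
$$
\liminf_{n\to\infty}\ \Omega_n^{-u}R_n^u(\tilde f,B,t_0)>1 .
$$

The Gaussian upper bound remains valid for non-Gaussian errors in the time domain.

**Proposition 2.** *In* (2.2), *let the $Z_i$ be i.i.d. with mean zero, variance $\sigma^2>0$ and $\mathbb Ee^{a|Z_1|}<\infty$ for some $a>0$. Compute $\hat f_E$ from the $N(0,\sigma^2)$ density. Then the upper bound of Theorem* 3 *holds with $\beta=2$ and $\sigma_j=\sqrt2\sigma$.*

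### 4.2. Polynomial descents

**Theorem 4.** *Assume* (P). *Then $\mathbb E_0|\hat f_P(t_0)|^u=O(n^{-u\gamma})$ and, for all $p,q,A$,*
$$
R_n^u(\hat f_P,B_\nu,t_0)=\begin{cases}O(\Delta_n(\nu)^u),&0<\nu<s,\\ O(n^{-u\gamma}),&\nu\ge s.\end{cases}
$$
*The first bound is uniform for $\nu$ in compact subsets of $(0,s)$.*

This matches Theorem 2, and at $\nu=s<\infty$ it gives the non-adaptive rate.

### 4.3. Unknown error density

**Theorem 5.** *Let $\varphi_j\equiv\varphi$. If $\varphi$ satisfies* (E), *the conclusions of Theorem* 3 *hold for $\hat f_*$. If $\varphi$ satisfies* (P), *the conclusions of Theorem* 4 *hold for $\hat f_*$.*

## Appendix: Proofs

Throughout, $n$ is large. Constants and $o(\cdot)$ terms do not depend on $f\in B$. For a random variable $W$, write $\|W\|_v=(\mathbb E|W|^v)^{1/v}$. Let $\mathcal C=\{\lambda:\psi_\lambda(t_0)\ne0\}$.

We use three properties of $B$:

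- its members satisfy $|\theta_\lambda|\le A2^{-|\lambda|(\nu+1/2)}$;
- it contains every single term $\theta_\lambda\psi_\lambda$ that obeys this bound;
- it is closed under changing the signs of coefficients and reducing their moduli.

Given $\beta$ and $(\sigma_j)$, let $j_*$ be the integer part of $(2\nu+1)^{-1}\log_2(n/\ell^{2/\beta})$. Then
$$
2^{-j_*\nu}\asymp2^{j_*/2}\ell^{1/\beta}n^{-1/2}\asymp\delta_n . \tag{A.1}
$$
Define
$$
G=\{\lambda\in\mathcal C:\ j_*-M\le|\lambda|<j_*+M\},\qquad Q_V(x)=\sum_{\lambda\in V}|x_\lambda/\sigma_{|\lambda|}|^\beta .
$$
Note that $2^M=\ell^{o(1)}$ and that, for every $\eta>0$,
$$
Q_V(x+y)\le(1+\eta)Q_V(x)+C_\eta Q_V(y). \tag{A.2}
$$

### A.1. Auxiliary statements

**Lemma 1.** (i) *There are $c_0>0$ and $N_0$ such that any $N_0$ consecutive, sufficiently high levels contain an index with $|\psi_\lambda(t_0)|\ge c_02^{|\lambda|/2}$. We call such an index good.*

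(ii) *For $0<\nu<s$, we have $\Omega_n\asymp\delta_n$. There is $g_n\in B$ whose coefficients $\theta$ are supported on $G$ and satisfy*
$$
\theta_\lambda\psi_\lambda(t_0)\ge0,\qquad Q_G(\sqrt n\theta)\le\kappa\ell,\qquad g_n(t_0)=(1-o(1))\Omega_n .
$$

**Proof.** (i) The systems $\{\psi_\lambda:|\lambda|<j\}$ and $\{\phi_{jk}\}_k$ are orthonormal bases of the same space. Hence
$$
\sum_{|\lambda|<j}\psi_\lambda(t_0)^2=\sum_k\phi_{jk}(t_0)^2 .
$$
For large $j$, the numbers $\phi_{jk}(t_0)$ sum to $2^{j/2}$, and at most $N$ of them are non-zero. The last display therefore lies between $2^j/N$ and $C2^j$. Choose $N_0$ with $2^{N_0}/N\ge C+1$. Then the levels $j,\dots,j+N_0-1$ contribute at least $2^j$, through at most $NN_0$ terms. This proves (i).

(ii) A function admitted in (2.4) has $|\theta_\lambda|\le C\ell^{1/\beta}n^{-1/2}$ and belongs to $B$. By (A.1),
$$
\sum_{|\lambda|=j}|\theta_\lambda\psi_\lambda(t_0)|\le C\delta_n\min\{2^{(j-j_*)/2},2^{-(j-j_*)\nu}\}.
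$$
Thus $\Omega_n\le C\delta_n$, and the indices outside $G$ contribute $o(\delta_n)$.

Take a good $\lambda$ with $j_*-N_0\le|\lambda|<j_*$. For small $c$, the function $c\ell^{1/\beta}n^{-1/2}\psi_\lambda$ is admitted in (2.4), so $\Omega_n\ge c'\delta_n$. To obtain $g_n$, restrict a near maximiser to $G$ and adjust the signs. $\square$

**Lemma 2.** (i) *Let $\nu/(2\nu+1)<\alpha<\min(\nu,1)$ and $f\in B$. Then $|b_\lambda|\le C2^{-|\lambda|/2}$ for all $|\lambda|<J$. If $\lambda\in\mathcal C$ or $S_\lambda\subset[t_0/2,(1+t_0)/2]$, then $|b_\lambda|\le Cn^{-\alpha}2^{-|\lambda|/2}$. In particular,*
$$
\sum_{|\lambda|<J}|b_\lambda\psi_\lambda(t_0)|=o(n^{-\nu/(2\nu+1)}). \tag{A.3}
$$

(ii) *Assume* (E) *and* (F). *Let $f$ have coefficients supported on $G$ and bounded by $C\ell^{1/\beta}n^{-1/2}$. Then the total variation distance between the laws of the data in the two models tends to zero.*

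**Proof.** (i) The function $f$ is bounded, and
$$
|f(x)-f(y)|\le C\sum_j2^{-j\nu}\min(1,2^j|x-y|)\le C|x-y|^\alpha .
$$
Outside two boundary intervals of length $C/n$ we have $n^{-1/2}\sum_i\phi_{Ji}=1$, and so $|f_n-f|\le Cn^{-\alpha}$ there. Everywhere, $|f_n-f|\le C$.

Since $\int|\psi_\lambda|\le C2^{-|\lambda|/2}$, the first bound follows, and so does the second when $S_\lambda$ avoids the boundary intervals. If $\lambda\in\mathcal C$ and its support meets them, then $|\lambda|$ is bounded, and they add only $O(1/n)$ to $b_\lambda$. The sum in (A.3) is therefore $O(Jn^{-\alpha})$.

(ii) Now $f$ has Lipschitz constant at most $n^{-1/2+o(1)}2^{3j_*/2}$. Both $f$ and $f_n$ vanish outside an interval around $t_0$ of length $n^{o(1)}2^{-j_*}$. As in (i), $|f_n-f|\le n^{-3/2+o(1)}2^{3j_*/2}$. Bessel's inequality gives
$$
n\sum_\lambda b_\lambda^2\le n^{o(1)}(2^{j_*}/n)^2\to0 .
$$
By (F), the squared Hellinger distance between the two product laws is at most $Cn\sum_\lambda b_\lambda^2$. $\square$

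### A.2. Lower bounds

**Proof of Theorem 1.** Consider the sequence model first. Fix a small $\eta>0$ and let $f=(1+\eta)^{-3/\beta}g_n$, with coefficients $\theta$. Under $\mathbb P_f$, condition (E) and (A.2) give
$$
\begin{aligned}
\log\frac{d\mathbb P_f}{d\mathbb P_0}
&=\sum_{\lambda\in G}\log\frac{\varphi_{|\lambda|}(\varepsilon_\lambda)}{\varphi_{|\lambda|}(X_\lambda)}\\
&\le(1+\eta)^2Q_G(\sqrt n\theta)+C_\eta\{Q_G(\varepsilon)+K\}
\le\frac{\kappa\ell}{1+\eta}+O_P(K).
\end{aligned}
$$
Choose $\kappa/(1+\eta)<\kappa'<\kappa$. The likelihood ratio is at most $n^{\kappa'}$ with $\mathbb P_f$-probability tending to one.

Let $D=\{|\tilde f(t_0)|>\eta\Omega_n\}$. By (2.3), Lemma 1 and Markov's inequality, $\mathbb P_0(D)\le n^{-\kappa+o(1)}$. Hence
$$
\mathbb P_f(D)\le n^{\kappa'}\mathbb P_0(D)+o(1)\to0 .
$$
The two models coincide at $f=0$, so Lemma 2(ii) gives $\mathbb P_f(D)\to0$ in the sampled model as well.

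Outside $D$, the error is at least $\{(1+\eta)^{-3/\beta}-\eta-o(1)\}\Omega_n$. Let $\eta\downarrow0$. $\square$

For polynomial descents, we add up the contributions of many levels to the risk at zero.

**Lemma 3.** *Assume* (P) *in the sequence model. Let $\mathcal J\subset\mathcal C$ consist of indices of levels below $J$. For $\lambda\in\mathcal J$, let $T_\lambda\ge n^{c'}$, where $c'>0$ is fixed, and put $D_\lambda=n^{-1/2}T_\lambda|\psi_\lambda(t_0)|$. Suppose that the risk of $\tilde f$ at $zn^{-1/2}\psi_\lambda$ is at most $(D_\lambda/2)^u/4$ for all $\lambda\in\mathcal J$ and $z\in[T_\lambda,2T_\lambda]$. Then, for large $n$,*
$$
\mathbb E_0|\tilde f(t_0)|^u\ge c\sum_{\lambda\in\mathcal J}D_\lambda^uT_\lambda^{-m},
$$
*where $c>0$ depends only on $u$ and the constants in* (P).

**Proof.** The events
$$
E_\lambda=\{T_\lambda/2<X_\lambda<3T_\lambda\}\cap\bigcap_{\lambda'\in\mathcal J\setminus\{\lambda\}}\{|X_{\lambda'}|\le T_{\lambda'}/2\}
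$$
are disjoint. Let $\bar{\mathbb P}_\lambda$ be the law of the data when $f=zn^{-1/2}\psi_\lambda$ and $z$ is uniform on $[T_\lambda,2T_\lambda]$.

A union bound gives $\bar{\mathbb P}_\lambda(E_\lambda)\ge1-CJn^{-c'm}\ge3/4$. Since $|f(t_0)|\ge D_\lambda$, Markov's inequality gives $\bar{\mathbb P}_\lambda(|\tilde f(t_0)|>D_\lambda/2)\ge3/4$.

Under both $\bar{\mathbb P}_\lambda$ and $\mathbb P_0$ the coordinates are independent, and only the law of $X_\lambda$ differs. Its density is at most $1/T_\lambda$ under $\bar{\mathbb P}_\lambda$. Under $\mathbb P_0$ it is at least $cT_\lambda^{-m-1}$ on $(T_\lambda/2,3T_\lambda)$. Therefore
$$
\mathbb P_0\big(E_\lambda\cap\{|\tilde f(t_0)|>D_\lambda/2\}\big)\ge cT_\lambda^{-m}/2 .
$$
Multiply by $(D_\lambda/2)^u$ and sum over $\lambda$. $\square$

**Proof of Theorem 2.** Extend (3.1) and (3.3) to real levels, and define $y=y(\nu)$ by
$$
n^{-1/2}\tau_y=2^{-y(\nu+1/2)}. \tag{A.4}
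$$
Solving gives $2^{y\{m(\nu+1/2)-u\nu\}}=n^{m/2-u\gamma}/\ell$, so that $2^{-y\nu}=\Delta_n(\nu)$. Moreover,
$$
\frac{y(\nu)}J\to\frac{m-2u\gamma}{m+2\nu(m-u)} .
$$
This limit is strictly decreasing in $\nu$ and lies in $(1-2\gamma,1)$ for $0<\nu<s$. In particular, $\tau_y$ grows at least like a positive power of $n$.

*Part* 1. Let $\mathcal J$ be the set of good indices with levels in $[y(\nu_2),y(\nu_1)]$. By Lemma 1, $\#\mathcal J\ge c\ell$. For $\lambda\in\mathcal J$ of level $j$, continuity gives $\nu_\lambda\in[\nu_1,\nu_2]$ with $y(\nu_\lambda)=j$.

Set $T_\lambda=a\tau_j$, where $0<a\le A/2$. By (A.4), the alternatives in Lemma 3 lie in $B_{\nu_\lambda}$, and $D_\lambda\ge c_0a\Delta_n(\nu_\lambda)$.

If the supremum in Part 1 were at most $(c_0a/2)^u/4$ for infinitely many $n$, then for those $n$ Lemma 3 would give
$$
\mathbb E_0|\tilde f(t_0)|^u\ge ca^{u-m}\sum_{\lambda\in\mathcal J}(2^{|\lambda|}/n)^{u/2}\tau_{|\lambda|}^{u-m}
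=ca^{u-m}\frac{\#\mathcal J}{\ell}\,n^{-u\gamma},
$$
with $c$ independent of $a$. Since $m>u$, this contradicts the hypothesis when $a$ is small enough.

*Part* 2. Replace $\log n$ by $1$ in (3.3), and define $y$ by (A.4) again. Now $2^{-y\nu}=n^{-\chi(\nu)(m/2-u\gamma)}$.

Let $\mathcal J$ consist of one good index of level $j\in(y-N_0,y]$, and set $T_\lambda=a\tau_j$. The alternatives lie in $B_\nu$, and
$$
D_\lambda\ge ca2^{-y\nu},\qquad D_\lambda^uT_\lambda^{-m}\ge ca^{u-m}n^{-u\gamma}.
$$
The same contradiction applies. $\square$

### A.3. Upper bounds

Put $x_j=\log\Gamma_j$. Then $|x_j|\le u\ell/2$ for $0\le j\le J$, and $x_{j_*-M}=(\kappa+o(1))\ell$. The next lemma does not require independent errors.

**Lemma 4.** *Let $0<\nu<s$. Suppose that, for every $v$, the norms $\|\varepsilon_\lambda\|_v$ are bounded uniformly in $n$ and $\lambda$. Suppose also that, uniformly over blocks $V$ and $x\le u\ell$,*
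$$
\mathbb P(Q_V(\varepsilon)\ge x)\le n^{o(1)}e^{-x}. \tag{A.5}
$$
*Consider any rule for declaring blocks significant with the following property. For some non-random $e_n\to0$, outside an event of probability $O(n^{-2u})$, every block $V$ of every level $j$ satisfies*
$$
Q_V(X)>x_j+e_n\ell\ \Longrightarrow\ V\text{ is significant}\ \Longrightarrow\ Q_V(X)\ge x_j-e_n\ell . \tag{A.6}
$$
*Then the resulting estimator* (3.2) *has maximal risk at most $(1+o(1))\Omega_n^u$ over $B$.*

**Proof.** Set $k_\lambda=0$ for $|\lambda|\ge J_1$. By (A.3),
$$
|\hat f(t_0)-f(t_0)|\le n^{-1/2}\sum_{\lambda\in\mathcal C}k_\lambda|\varepsilon_\lambda\psi_\lambda(t_0)|+\sum_{\lambda\in\mathcal C}(1-k_\lambda)|\theta_\lambda\psi_\lambda(t_0)|+o(\delta_n).
$$
The right side has bounded $L^{2u}$-norm. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(n^{-u})=o(\delta_n^u)$ to the risk. From now on we work outside that event. We split the first sum into two parts and the second into three.

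*Step* 1: *noise at levels below $j_*+3M$.* By Minkowski's inequality and (A.1), its $L^u$-norm is at most
$$
Cn^{-1/2}2^{(j_*+3M)/2}\le C2^{3M/2}\ell^{-1/\beta}\delta_n=o(\delta_n).
$$

*Step* 2: *noise at higher levels.* Consider a block $V$ of level at least $j_*-M$ that meets $\mathcal C$. All its supports lie within $o(1)$ of $t_0$. Lemma 2(i) gives $\sqrt n|b_\lambda|\le n^{\nu/(2\nu+1)-\alpha+o(1)}$ on $V$, so
$$
Q_V(\sqrt nb)=o(\ell). \tag{A.7}
$$

Let $\lambda\in\mathcal C$ have level $i$, where $j_*+3M\le i<J_1$. A block $V$ containing $\lambda$ has level $j\ge j_*+M$, and therefore
$$
Q_V(\sqrt n\theta)\le C\big(\sqrt n\,2^{-(j_*+M)(\nu+1/2)}\big)^\beta\le C2^{-M\beta/2}\ell=o(\ell).
$$
Suppose that $V$ is significant. Use (A.6), (A.7) and (A.2), with $\eta$ tending to zero slowly. Since $|x_i-x_j|=O(K)$, we obtain $Q_V(\varepsilon)\ge x_i-o(\ell)$.

Only $n^{o(1)}$ blocks contain $\lambda$. By (A.5), the probability that $k_\lambda=1$ is thus at most $n^{o(1)}\Gamma_i^{-1}$. Hölder's inequality gives, for every $0<\eta<1$,
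$$
\mathbb E\,k_\lambda|\varepsilon_\lambda|^u\le C_\eta\big(n^{o(1)}\Gamma_i^{-1}\big)^{1-\eta}.
$$
Since $\Gamma_i\le n^{u/2}$ and $\eta$ is arbitrary, this expectation is at most $n^{o(1)}\Gamma_i^{-1}$.

By (3.1), the term indexed by $\lambda$ has $L^u$-norm at most $n^{-\gamma+o(1)}$. There are at most $NJ$ such terms. Their sum has norm $o(\delta_n)$, because $\gamma>\nu/(2\nu+1)$.

*Step* 3: *omitted coefficients at levels at least $j_*+M$.* These contribute at most $C2^{-(j_*+M)\nu}=o(\delta_n)$.

*Step* 4: *omitted coefficients at levels below $j_*-M$.* If $k_\lambda=0$, then $\lambda$ lies in a block that is not significant. By (A.6), $|X_\lambda|\le C\ell^{1/\beta}$, and so
$$
|\theta_\lambda|\le|b_\lambda|+n^{-1/2}(C\ell^{1/\beta}+|\varepsilon_\lambda|).
$$
By (A.1) and (A.3), these terms have total $L^u$-norm at most $C2^{-M/2}\delta_n+o(\delta_n)=o(\delta_n)$.

*Step* 5: *omitted coefficients in $G$.* Let $V^*=V(j_*-M,I)$ with $t_0\in I$. For $\lambda\in G$ the point $t_0$ is interior to $S_\lambda$, so $G\subset V^*$. The contribution of $G$ is therefore at most
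$$
W\,\mathbb I(V^*\text{ is not significant}),\qquad W=\sum_{\lambda\in G}|\theta_\lambda\psi_\lambda(t_0)| .
$$

Fix $\eta>0$. Suppose first that $Q_G(\sqrt n\theta)\le(1+\eta)^2\kappa\ell$. Restrict $\theta$ to $G$, adjust its signs and multiply by $(1+\eta)^{-2/\beta}$. The result is admitted in (2.4), so $W\le(1+\eta)^{2/\beta}\Omega_n$.

Suppose next that $Q_G(\sqrt n\theta)>(1+\eta)^2\kappa\ell$. If $V^*$ is not significant, then (A.2), (A.6) and (A.7) give
$$
(1+\eta)^2\kappa\ell\le(1+\eta)\kappa\ell+o(\ell)+C_\eta Q_{V^*}(\varepsilon).
$$
By (A.5), this has probability at most $n^{-c}$ for some $c=c(\eta)>0$. Since $W\le C2^{M\nu}\delta_n=n^{o(1)}\delta_n$, the contribution has $L^u$-norm $o(\delta_n)$.

Adding the five parts yields
$$
\|\hat f(t_0)-f(t_0)\|_u\le(1+\eta)^{2/\beta}\Omega_n+o(\delta_n)
$$
uniformly on $B$. Use $\Omega_n\asymp\delta_n$ and let $\eta\downarrow0$. $\square$

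**Proof of Theorem 3.** By (E), $\mathbb E\exp\{(1-\eta)|\varepsilon_\lambda/\sigma_{|\lambda|}|^\beta\}\le C_\eta$ for $0<\eta<1$. This gives the moment bounds. By independence, for $0\le x\le u\ell$,
$$
\mathbb P(Q_V(\varepsilon)\ge x)\le C_\eta^{NK}n^{u\eta}e^{-x}.
$$
Since $K=o(\ell)$ and $\eta$ is arbitrary, (A.5) follows.

The $\varphi_j$ are bounded below on $[-1,1]$, so $c(1+x^2)^{-1}\le(\varphi_j*h)(x)\le1$. Thus, for every $\eta>0$,
$$
\big|\log\zeta_j(x)-|x/\sigma_j|^\beta\big|\le\eta|x/\sigma_j|^\beta+C_\eta . \tag{A.8}
$$
Summing over a block gives
$$
(1-\eta)Q_V(X)-C_\eta NK\le\log\zeta_V\le(1+\eta)Q_V(X)+C_\eta NK .
$$
Since $|x_j|\le u\ell/2$, (A.6) holds with $2u\eta$ in place of $e_n$, for each $\eta\le1/4$ and all large $n$. Hence it holds for some $e_n\to0$, and Lemma 4 gives the upper bound.

Applying this bound at $f=0$ and letting $\nu\uparrow s$ gives (2.3). The last assertion then follows from Theorem 1. $\square$

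**Proof of Theorem 4.** As above, $(\varphi_j*h)(x)\ge c(1+|x|)^{-2}$. Also
$$
(\varphi_j*h)(x)\le\sup_{|z|\ge|x|/2}h(z)+\sup_{|z|\ge|x|/2}\varphi_j(z)\le C(1+|x|)^{-2}.
$$
Hence $\zeta_j(x)\asymp(1+|x|)^{m-1}$. At levels $L\le j<J_1$ with $\Gamma_j>1$ we have $\tau_j\ge\ell^{1/(m-u)}\to\infty$. There are therefore constants $c_1,C_1>0$ such that, at these levels,
$$
|X_\lambda|>C_1\tau_j\ \Longrightarrow\ k_\lambda=1\ \Longrightarrow\ |X_\lambda|>2c_1\tau_j . \tag{A.9}
$$

Write $\mu_\lambda=\sqrt n(\theta_\lambda+b_\lambda)$. We claim that (A.9) implies
$$
|k_\lambda X_\lambda-\mu_\lambda|\le C\min(|\mu_\lambda|,\tau_j)+C|\varepsilon_\lambda|\,\mathbb I(|\varepsilon_\lambda|>c_1\tau_j).
$$
The left side is always at most $C_1\tau_j+|\varepsilon_\lambda|$. It remains to see that it is at most $|\mu_\lambda|$ when $|\varepsilon_\lambda|\le c_1\tau_j$. This is clear if $k_\lambda=0$. If $k_\lambda=1$, it holds because $|\mu_\lambda|>c_1\tau_j\ge|\varepsilon_\lambda|$.

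The levels that are always kept contribute noise of $L^u$-norm $O(n^{-\gamma})$. Discretisation and the levels from $J_1$ onwards contribute $o(n^{-\nu/(2\nu+1)})$, and nothing if $f=0$. By the claim, the remaining error is at most
$$
C\sum_{j:\Gamma_j>1}\min\{2^{-j\nu},(2^j/n)^{1/2}\tau_j\}+C\sum_\lambda U_\lambda, \tag{A.10}
$$
where
$$
U_\lambda=(2^j/n)^{1/2}|\varepsilon_\lambda|\,\mathbb I(|\varepsilon_\lambda|>c_1\tau_j),\qquad j=|\lambda|.
$$
The second sum runs over the at most $NJ$ indices of $\mathcal C$ at the levels considered in (A.9). The first sum is absent if $f=0$.

By (P), (3.1) and (3.3),
$$
\mathbb EU_\lambda^u\le C(2^j/n)^{u/2}\tau_j^{u-m}=Cn^{-u\gamma}/\ell .
$$
Since $\tau_j^{1-m}\le\tau_j^{u-m}$ and $\Gamma_j>1$, we also have
$$
\mathbb EU_\lambda\le Cn^{-\gamma}\Gamma_j^{1/u-1}/\ell\le Cn^{-\gamma}/\ell .
$$
For independent non-negative variables and $u\ge1$, the inequality of Rosenthal (1970) states that
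$$
\mathbb E\Big(\sum U_\lambda\Big)^u\le C_u\Big\{\sum\mathbb EU_\lambda^u+\Big(\sum\mathbb EU_\lambda\Big)^u\Big\}.
$$
The right side is $O(n^{-u\gamma})$. This proves the bound at $f=0$.

Let $\nu<s$. The two sequences in the minimum in (A.10) are geometric, one decreasing and one increasing. By (A.4), both equal $\Delta_n(\nu)$ at $j=y(\nu)$, so the first sum is $O(\Delta_n(\nu))$. By Remark 1, all other terms are of smaller order. Taking $\alpha$ at the midpoint of its range in Lemma 2 makes every bound uniform on compact subsets of $(0,s)$.

Let $\nu\ge s$. The condition $\Gamma_j>1$ means $2^j>n^{1/(2s+1)}$, so the first sum is $O(n^{-\gamma})$, as are all other terms. $\square$

**Proof of Theorem 5.** By Lemma 2(i), the shifts $\sqrt n(\theta_\lambda+b_\lambda)$ at level $J-1$ are bounded by a constant $C_2$. Hence $\bar F=\mathbb E\bar F_n$ satisfies
$$
\mathbb P(|\varepsilon_\lambda|\ge x+C_2)\le\bar F(x)\le\mathbb P(|\varepsilon_\lambda|\ge x-C_2).
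$$
Let $E_n$ be the event that $\bar F(x)/2\le\bar F_n(x)\le2\bar F(x)$ at every integer $x\ge0$ with $\bar F(x)\ge n^{-3/4}$. There are $O(n)$ such integers. Chernoff's bound for sums of independent indicators gives
$$
\mathbb P(E_n^c)\le Cn\exp(-n^{1/4}/16).
$$

*Case* (E). Put $H(x)=|x/\sigma|^\beta$, where $\sigma$ is the common value of the $\sigma_j$. On $E_n$, monotonicity of $\bar F_n$ and (E) give, for every $\eta>0$,
$$
|\log\bar F_n(x)+H(x)|\le\eta H(x)+C_\eta\qquad\text{whenever }x\ge0,\ H(x)\le2\ell/3 .
$$
It follows that $H(\xi_a)=(a+o(1))\ell$ for $a=1/4$ and $a=1/2$. Thus the block rule is selected, and $\hat\beta\to\beta$ uniformly on $E_n$.

If $|x|>\xi_{1/2}$ and $H(x)\le u\ell$, then $|x|/\xi_{1/2}$ is bounded, and so $\log\hat\zeta(x)=(1+o(1))H(x)$. Therefore $\hat\zeta$ satisfies (A.8) on $\{H\le u\ell\}$ for large $n$. As in the proof of Theorem 3, this gives (A.6) for every block all of whose entries lie in that set.

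If some entry has $H(X_\lambda)>u\ell$, then $Q_V(X)>x_j$. Also $\log\hat\zeta(X_\lambda)\ge(1-o(1))u\ell>x_j$, while $\hat\zeta\ge1$ everywhere. The block is then significant, so (A.6) holds for it too. Lemma 4 applies, and the remaining assertions follow as in Theorem 3.

*Case* (P). On $E_n$ we have $\bar F_n(x)\asymp(1+x)^{-m}$ for $0\le x\le n^{2/(3m)}$. Hence $\xi_{1/2}\asymp n^{1/(2m)}$, the second rule is selected, and $\hat m=m+O(1/\ell)$.

Since $\log(\Gamma_j\ell)=O(\ell)$, the estimated thresholds are within constant factors of the $\tau_j$. Thus (A.9) holds on $E_n$, and so do the pathwise bounds in the proof of Theorem 4.

The error of any estimator (3.2) has bounded $L^v$-norm for $u<v<m$. By Hölder's inequality, the contribution of $E_n^c$ to the risk is smaller than any power of $1/n$. $\square$

### A.4. Proofs of the propositions

**Proof of Proposition 1.** Put $\rho_\lambda=\sigma_{|\lambda|}(\kappa\ell)^{1/\beta}n^{-1/2}$. We first construct a function in $B$ whose coefficients lie below the $\rho_\lambda$ and whose value at $t_0$ exceeds $\Omega_n$ by a fixed factor.

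The coefficients of $g_n$ satisfy $\sum_G|\theta_\lambda/\rho_\lambda|^\beta\le1$. Fix an integer $i\ge1$. By Lemma 1, there are two good indices with levels in $[j_*-i-2N_0,\,j_*-i)$, and both lie in $G$ for large $n$. One of them has $|\theta_\lambda|\le2^{-1/\beta}\rho_\lambda$. Replace that coefficient by $\rho_\lambda\operatorname{sign}\psi_\lambda(t_0)$.

By (A.1), the value at $t_0$ increases by at least $c2^{-i/2}\Omega_n$. Since $p,q\ge1$, the Besov norm increases by at most $CA2^{-i(\nu+1/2)}$. Here $c$ and $C$ do not depend on $i$. Divide the function by $1+C2^{-i(\nu+1/2)}$, so that it lies in $B$ again. As $\nu>0$, we can fix $i$ with
$$
\frac{1+c2^{-i/2}}{1+C2^{-i(\nu+1/2)}}>1 .
$$

Finally, restrict the coefficients to $G'=\{\lambda\in G:|\psi_\lambda(t_0)|\ge2^{|\lambda|/2}/\ell\}$. This changes the value by $O(2^{M/2}\delta_n/\ell)=o(\delta_n)$. We obtain $f\in B$, with coefficients supported on $G'$, such that for some fixed $\eta>0$,
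$$
f(t_0)\ge(1+\eta)\Omega_n,\qquad|\theta_\lambda|\le(1-\eta)\rho_\lambda .
$$

Under $\mathbb P_0$, the terms of $\tilde f(t_0)$ are independent and symmetric. By Jensen's inequality, the sum of any subset of them has $u$th absolute moment at most $n^{-u\gamma+o(1)}$. For a single $\lambda\in G'$, this gives
$$
\mathbb P(|\varepsilon_\lambda|>\max(T_\lambda,1))\le n^{-\kappa+o(1)}.
$$
By (E), it follows that $T_\lambda\ge(1-o(1))\sqrt n\rho_\lambda$ uniformly on $G'$.

Now work under $\mathbb P_f$ in the sequence model. Since $\max_G|\varepsilon_\lambda|=o_P(\ell^{1/\beta})$, all terms indexed by $G'$ vanish with probability tending to one. The other terms have the same law as under $\mathbb P_0$, so their sum is $o_P(\Omega_n)$. Thus $\tilde f(t_0)=o_P(\Omega_n)$. By Lemma 2(ii), this also holds in the sampled model. The risk at $f$ is therefore at least $(1-o(1))(1+\eta)^u\Omega_n^u$. $\square$

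**Proof of Proposition 2.** Condition (A.6) is a deterministic property of the rule and was proved in Theorem 3. It remains to check the conditions on the errors in Lemma 4.

For $|t|\le a/2$ we have $\log\mathbb Ee^{tZ_1}\le Ct^2$. Orthogonality of the transform gives the same bound for each $\varepsilon_\lambda$, and the moment bounds follow.

Let $w$ be a unit vector indexed by a block $V$. Then $\sum_Vw_\lambda\varepsilon_\lambda=\sum_ia_iZ_i$, where $\sum_ia_i^2=1$ and
$$
\max_i|a_i|\le C(K2^{J_1}/n)^{1/2}=o(\ell^{-1/2}).
$$
As $t\to0$, $\log\mathbb Ee^{tZ_1}=(1+o(1))\sigma^2t^2/2$. Chernoff's bound with parameter $z/\sigma$ therefore gives
$$
\mathbb P\Big(\sum_Vw_\lambda\varepsilon_\lambda\ge\sigma z\Big)\le n^{o(1)}e^{-z^2/2},\qquad0\le z\le\sqrt{2u\ell}.
$$

The unit sphere has an $\eta$-net with at most $(3/\eta)^{NK}=n^{o(1)}$ points. If $Q_V(\varepsilon)\ge x\geq0$, some point $w$ of the net satisfies $\sum_Vw_\lambda\varepsilon_\lambda\ge(1-\eta)\sigma\sqrt{2x}$. Hence
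$$
\mathbb P(Q_V(\varepsilon)\ge x)\le n^{2u\eta+o(1)}e^{-x},\qquad 0\le x\le u\ell .
$$
Since $\eta$ is arbitrary, (A.5) holds, and Lemma 4 completes the proof. $\square$
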